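# Eigenvalue bounds for augmented Lagrangian preconditioners in fictitious domain problems: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzi, Feder, Heltai and Mugnaioni analyzed an ideal augmented Lagrangian preconditioner for the Stokes fictitious domain problem. From two discrete inf-sup conditions, one for the pressure and one for the interface multiplier, they derived a mesh-independent lower bound for the nonzero eigenvalues of the preconditioned matrix. We give a short proof of this theorem under the same hypotheses, in two and three dimensions at once. It consists of one matrix identity and one estimate for the Schur complement. We also show that the second inf-sup condition does not hold uniformly on a closed interface, and that without it the conclusion can fail for Taylor–Hood elements. Our proof covers this situation too. For a stable velocity–pressure pair, a quasi-uniform interface mesh and a sufficiently finer background mesh, the bound holds with at most one exceptional nonzero eigenvalue per connected component of the interface.

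**Keywords:** Preconditioning; Augmented Lagrangian; Fictitious domain method; Schur complement; Inf-sup condition.

## 1 Introduction

Fictitious domain methods impose a condition on an immersed boundary $\Gamma$ without fitting the background mesh to it. A classical way of doing so is to introduce a Lagrange multiplier on $\Gamma$ [1, 10, 11]. For the Stokes equations, this leads to the double saddle point matrix

$$
\begin{bmatrix}\mathsf A&\mathsf B^T&\mathsf C^T\\ \mathsf B&0&0\\ \mathsf C&0&0\end{bmatrix},\tag{1}
$$

where $\mathsf A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $\mathsf B\in\mathbb R^{m\times n}$ enforces incompressibility, and $\mathsf C\in\mathbb R^{l\times n}$ enforces the condition on $\Gamma$.

Benzi, Feder, Heltai and Mugnaioni [3] augment the leading block with both constraints and apply a block triangular preconditioner. Their main result [3, Theorems 3 and 4] states that the preconditioned matrix has the eigenvalue $1$ with multiplicity at least $n$, and that its nonzero eigenvalues lie in an interval $[c,1]$ with $c>0$ independent of the mesh sizes.

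Their proof works in the velocity space. It distinguishes three cases, according to the position of an eigenvector relative to $\ker\mathsf B$ and $\ker\mathsf C$. Each case has its own lemma, which converts an inf-sup constant into a constrained Rayleigh quotient. The proof also uses an abstract theorem on twofold saddle point problems [14], a spectral equivalence between mass matrices, and a separate discussion of dimension three. The same authors follow the Rayleigh quotient approach for elliptic interface problems in [4]. In [5] they give an abstract version for one constraint of full row rank, assuming an inf-sup condition and an inverse estimate.

In this work we argue in the space of pressures and multipliers. There the quadratic form of the Schur complement is a squared dual norm, which the inf-sup conditions bound directly. None of the intermediate steps just listed is needed. The tools are classical. For constraints of full rank, the eigenvalue formula in Theorem 1 comes from Golub and Greif [13] and Benzi and Olshanskii [6]; see Park [16] for a recent derivation of the underlying identity. We use a form that needs no rank assumption. Testing first on the kernel of one constraint is the usual way to combine two inf-sup conditions, and it also underlies [14].

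One hypothesis requires care. In [3, Proposition 6], the inf-sup condition for the multiplier is quoted as a consequence of the mesh assumptions. However, a uniform normal force on a closed surface does no work on an incompressible flow, a fact familiar in hydrodynamics (see, e.g., [2]). We therefore prove three statements.

- Under the inf-sup conditions used in [3], the theorem of [3] holds in full (Theorems 1 and 2).
- Under the mesh assumptions and Stokes stability alone, the bound holds with at most one exceptional nonzero eigenvalue per component of $\Gamma$ (Corollary 1).
- Such an exception does occur (Proposition 2). Thus [3, Theorem 4] is false if the multiplier inf-sup condition is not counted among its hypotheses.

The paper is organized as follows. Section 2 fixes the setting. Section 3, together with the short Appendix A, is the complete proof of the theorem of [3]. Section 4 proves the two statements on closed interfaces, and Section 5 concludes.

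## 2 Stokes fictitious domain problem and notation

Let $\omega\Subset\Omega\subset\mathbb R^d$, $d=2,3$, be bounded Lipschitz domains. Let $\Gamma=\partial\omega$, with outward unit normal $\nu$. The Stokes equations are posed in $\Omega\setminus\Gamma$, with velocity zero on $\partial\Omega$ and prescribed on $\Gamma$.

We equip $V=[H_0^1(\Omega)]^d$ with the norm $|v|_1=\|\nabla v\|_{0,\Omega}$. The $L^2$ products on $\Omega$ and $\Gamma$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. The norm of $[H^{\pm1/2}(\Gamma)]^d$ is $\|\cdot\|_{\pm1/2}$. We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on the domains and on the constants in the assumptions in force. In particular, $c$ never depends on the mesh sizes or on the augmentation parameters. By the trace theorem, $|\langle\mu,v\rangle|\lesssim\|\mu\|_{-1/2}|v|_1$ for $v\in V$.

### 2.1 Finite element discretization and mesh assumptions

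As in [3], we neglect the geometric error, so that the interface mesh $\Gamma_h$ is a partition of $\Gamma$. It has size $h_\Gamma\le\operatorname{diam}\Omega$ and is always assumed quasi-uniform and shape-regular. That is, each element is the image of $[0,1]^{d-1}$ under a map $F_K$ with

$$
h_\Gamma|s-s'|\lesssim|F_K(s)-F_K(s')|\lesssim h_\Gamma|s-s'|.
$$

The multiplier space $\Lambda_h$ consists of the piecewise $\mathcal Q_1$ vector fields on $\Gamma_h$, either continuous or discontinuous. Its nodal basis is $\{\psi_\alpha\}_{\alpha=1}^l$.

On a background mesh of size $h_\Omega$ we take a stable Stokes pair $V_h\subset V$, $Q_h\subset L^2(\Omega)$, with $1\in Q_h$. The choice in [3] is the Taylor–Hood pair $\mathcal Q_2$–$\mathcal Q_1$. Stability means that, for a constant $\beta_1>0$,

$$
\beta_1\|q\|_{0,\Omega}\le\sup_{v\in V_h}\frac{(\nabla\cdot v,q)}{|v|_1}\qquad\text{for all } q\in Q_h\text{ with }(q,1)=0.\tag{2}
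$$

In Section 4 only, we also use the standard approximation property

$$
\inf_{w_h\in V_h}|w-w_h|_1\lesssim h_\Omega\|w\|_{2,\Omega}\qquad\text{for all } w\in[C_c^\infty(\Omega)]^d.\tag{3}
$$

Let $K_{0,h}=\{v\in V_h:(\nabla\cdot v,q)=0\ \ \forall q\in Q_h\}$. The inf-sup condition for the multiplier, with a constant $\beta_2>0$, is

$$
\beta_2\|\mu\|_{-1/2}\le\sup_{v\in K_{0,h}}\frac{\langle\mu,v\rangle}{|v|_1}.\tag{4}
$$

The analysis in [3] takes as input (2) and, for all $\mu\in\Lambda_h$, (4). We will state each time for which $\mu$ we use (4).

### 2.2 Augmented Lagrangian preconditioner

The blocks $\mathsf A$, $\mathsf B$ and $\mathsf C$ in (1) represent the forms $(\nabla u,\nabla v)$, $-(\nabla\cdot v,q)$ and $\langle\mu,v\rangle$. Let $\mathsf M_p$ and $\mathsf M_\lambda$ be the mass matrices of $Q_h$ and $\Lambda_h$. Given SPD matrices $\mathsf Q,\mathsf W$ and parameters $\gamma,\delta>0$, set

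$$
\mathsf D=\begin{bmatrix}\mathsf B\\ \mathsf C\end{bmatrix},\qquad
\mathsf N=\begin{bmatrix}\gamma^{-1}\mathsf Q&0\\0&\delta^{-1}\mathsf W\end{bmatrix},\qquad
\bar{\mathsf A}=\mathsf A+\mathsf D^T\mathsf N^{-1}\mathsf D,\qquad
\mathsf S=\mathsf D\mathsf A^{-1}\mathsf D^T.
$$

The augmented matrix and the ideal preconditioner of [3] are

$$
\mathcal A=\begin{bmatrix}\bar{\mathsf A}&\mathsf D^T\\ \mathsf D&0\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}\bar{\mathsf A}&\mathsf D^T\\0&-\mathsf N\end{bmatrix}.\tag{5}
$$

The lower bound in [3] is $\min(\eta,\epsilon,\theta)$. These three numbers are the smallest positive eigenvalues of $\mathsf G\mathsf x=\lambda(\mathsf A+\mathsf G)\mathsf x$ for

$$
\mathsf G=\gamma\mathsf B^T\mathsf Q^{-1}\mathsf B,\qquad \mathsf G=\delta\mathsf C^T\mathsf W^{-1}\mathsf C,\qquad \mathsf G=\mathsf D^T\mathsf N^{-1}\mathsf D,
$$

respectively.

**Remark 1.** This is the meaning of $\eta,\epsilon,\theta$ in the proof of [3, Theorem 4]. In [3, Theorem 3] they are written as minima of $\mathsf x^T\mathsf D^T\mathsf N^{-1}\mathsf D\mathsf x/\mathsf x^T\bar{\mathsf A}\mathsf x$ over three sets that partition the complement of $\ker\mathsf D$. The least of those infima is at most our $\theta$, so Theorem 1 implies that version of the inclusion as well. Taken literally, those infima vanish whenever $\ker\mathsf D\ne\{0\}$, as one sees by adding a large kernel vector to $\mathsf x$.

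## 3 Spectral analysis

We first compute the spectrum. This step uses only that $\mathsf A$ and $\mathsf N$ are SPD and that $\mathsf D\neq0$.

**Theorem 1.** *Let $0\le\sigma_1\le\dots\le\sigma_{m+l}$ be the eigenvalues of $\mathsf S\mathsf y=\sigma\mathsf N\mathsf y$. Counted with algebraic multiplicity, the eigenvalues of $\mathcal P^{-1}\mathcal A$ are $1$, repeated $n$ times, and*

$$
\lambda_j=\frac{\sigma_j}{1+\sigma_j},\qquad j=1,\dots,m+l.
$$

*The smallest positive eigenvalue is $\theta$. In particular, all nonzero eigenvalues are real and lie in $[\min(\eta,\epsilon,\theta),1]$.*

*Proof.* Block multiplication gives

$$
\mathcal A=\begin{bmatrix}\mathsf I_n&0\\ \mathsf D\bar{\mathsf A}^{-1}&\mathsf T\end{bmatrix}\mathcal P,\qquad \mathsf T=\mathsf D\bar{\mathsf A}^{-1}\mathsf D^T\mathsf N^{-1}.
$$

Hence $\mathcal P^{-1}\mathcal A$ is similar to the lower triangular factor. Multiplying the identity

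$$
\bar{\mathsf A}\mathsf A^{-1}\mathsf D^T=\mathsf D^T\mathsf N^{-1}(\mathsf N+\mathsf S)
$$

on the left by $\mathsf D\bar{\mathsf A}^{-1}$ yields $\mathsf T=\mathsf S(\mathsf N+\mathsf S)^{-1}$, whose eigenvalues are the $\lambda_j$. Finally, $\mathsf T$ has the same nonzero eigenvalues as the cyclically permuted product $\bar{\mathsf A}^{-1}\mathsf D^T\mathsf N^{-1}\mathsf D$. The smallest of these is $\theta$ by definition. ∎

### 3.1 Mesh-independence of the lower bound

It remains to bound $\mathsf N$ by $\mathsf S$. We need one scaling estimate, which is proved in Appendix A.

**Lemma 1.** *If $\mu\in\Lambda_h$ has coefficient vector $\mathsf y_\mu$, then*

$$
\mathsf y_\mu^T\mathsf M_\lambda^2\mathsf y_\mu\lesssim h_\Gamma^{d-1}\|\mu\|_{0,\Gamma}^2\lesssim h_\Gamma^{d-2}\|\mu\|_{-1/2}^2.\tag{6}
$$

The case $k=0$ of the next result is [3, Theorem 4], including its extension to $d=3$. Allowing $k>0$ does not lengthen the proof, and we will need it in Section 4.

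**Theorem 2.** *Let $\mathsf Q=\mathsf M_p$ and $\mathsf W=\mathsf M_\lambda^2$. Assume (2), and assume (4) for all $\mu$ in a subspace $\Lambda_h^0\subseteq\Lambda_h$ of codimension at most $k$. Then $\lambda_1=0$ and*

$$
\lambda_j\ge\frac1{1+c\,(\gamma^{-1}+\delta^{-1}h_\Gamma^{d-2})}\qquad\text{for all } j\ge k+2,\tag{7}
$$

*where $c$ depends only on $\Omega$, $\omega$, $\beta_1$, $\beta_2$ and the regularity constants of $\Gamma_h$. If $k=0$, the same lower bound holds for $\min(\eta,\epsilon,\theta)$.*

Since $h_\Gamma\le\operatorname{diam}\Omega$, the bound is uniform in $h_\Omega$ and $h_\Gamma$.

*Proof.* Let $\mathsf y=(\mathsf y_q;\mathsf y_\mu)$ represent $(q,\mu)\in Q_h\times\Lambda_h$. For $v\in V_h$ with coefficient vector $\mathsf v$, put

$$
\ell(v)=-(\nabla\cdot v,q)+\langle\mu,v\rangle=\mathsf y^T\mathsf D\mathsf v,\qquad R=\sup_{v\in V_h}\frac{\ell(v)}{|v|_1}.
$$

Since $|v|_1^2=\mathsf v^T\mathsf A\mathsf v$, we have $R^2=\mathsf y^T\mathsf S\mathsf y$. The pair $(q,\mu)=(1,0)$ gives $\ell=0$, so $\sigma_1=\lambda_1=0$.

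Now let $(q,1)=0$ and $\mu\in\Lambda_h^0$. On $K_{0,h}$ we have $\ell(v)=\langle\mu,v\rangle$. Therefore (4), and then (2), give

$$
\|\mu\|_{-1/2}\le R/\beta_2,\qquad
\beta_1\|q\|_{0,\Omega}\le\sup_{v\in V_h}\frac{\langle\mu,v\rangle-\ell(v)}{|v|_1}\lesssim\|\mu\|_{-1/2}+R\lesssim R.
$$

By Lemma 1,

$$
\mathsf y^T\mathsf N\mathsf y=\gamma^{-1}\|q\|_{0,\Omega}^2+\delta^{-1}\mathsf y_\mu^T\mathsf M_\lambda^2\mathsf y_\mu\le c\,(\gamma^{-1}+\delta^{-1}h_\Gamma^{d-2})\;\mathsf y^T\mathsf S\mathsf y.\tag{8}
$$

This holds on a subspace of codimension at most $k+1$. The Courant–Fischer theorem gives $\sigma_{k+2}^{-1}\le c\,(\gamma^{-1}+\delta^{-1}h_\Gamma^{d-2})$, and (7) follows from Theorem 1.

If $k=0$, then $\theta=\lambda_2$. For $\eta$ and $\epsilon$, apply Theorem 1 with $(\mathsf B,\gamma^{-1}\mathsf Q)$ or $(\mathsf C,\delta^{-1}\mathsf W)$ in place of $(\mathsf D,\mathsf N)$. The estimates required are (8) with $\mu=0$ and with $q=0$, respectively. ∎

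**Remark 2 (Individual bounds).** When $\mu=0$ or $q=0$, one of the two terms in (8) is absent, and the proof gives

$$
\eta\ge\frac{\gamma\beta_1^2}{1+\gamma\beta_1^2},\qquad \epsilon\ge\frac{\delta}{\delta+c\,h_\Gamma^{d-2}}.
$$

These are the separate bounds of [3], including the fact that $\epsilon\to1$ as $h_\Gamma\to0$ when $d=3$.

## 4 Spectral analysis for closed interfaces

We now examine hypothesis (4). Let $\chi$ be the indicator function of $\overline\omega$. By the divergence theorem,

$$
-(\nabla\cdot v,\chi)+\langle\nu,v\rangle=0\qquad\text{for all } v\in V.\tag{9}
$$

Suppose that, under refinement, $q_h\in Q_h$ tends to $\chi$ and $\mu_h\in\Lambda_h$ tends to $\nu$, both in $L^2$. Then, uniformly for $v\in K_{0,h}$,

$$
\langle\mu_h,v\rangle=\langle\mu_h-\nu,v\rangle+(\nabla\cdot v,\chi-q_h)=o(1)\,|v|_1,
$$

whereas $\|\mu_h\|_{-1/2}\to\|\nu\|_{-1/2}>0$. Hence (4) cannot hold on all of $\Lambda_h$ with a mesh-independent constant, contrary to [3, Proposition 6]. That proposition is attributed to [7], where the constraint also involves a solid unknown. Our objection concerns the form stated in [3].

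### 4.1 Mesh-independence up to finitely many eigenvalues

One linear condition on each component of $\Gamma$ restores (4). The proof follows Babuška's idea [1] of absorbing an approximation error by means of an inverse estimate and a small mesh ratio. Related inf-sup conditions are proved in [7, 10, 11]. We mollify the test function, so no elliptic regularity is required.

We use two textbook facts about a bounded Lipschitz domain $U$.

- Every $z\in[H^{1/2}(\partial U)]^d$ with zero total flux is the trace of a divergence-free $v\in[H^1(U)]^d$ with $\|v\|_{1,U}\le c_U\|z\|_{1/2,\partial U}$ [12, Chapter I, Lemma 2.2].
- Every $u\in H^1(U)$ satisfies $\|u\|_{0,\partial U}^2\le c_U\|u\|_{0,U}\|u\|_{1,U}$ [8, Theorem 1.6.6].

**Proposition 1.** *Assume (2) and (3). Let $\Gamma_1,\dots,\Gamma_k$ be the connected components of $\Gamma$, let $x$ denote the position vector, and set*

$$
\Lambda_h^0=\Big\{\mu\in\Lambda_h:\int_{\Gamma_j}\mu\cdot x=0,\quad j=1,\dots,k\Big\}.
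$$

*There are mesh-independent constants $\rho_0,\beta_2>0$ such that (4) holds for all $\mu\in\Lambda_h^0$ whenever $h_\Omega/h_\Gamma\le\rho_0$.*

*Proof.* Given $\mu\in\Lambda_h^0$, choose $z$ with $\|z\|_{1/2}=1$ and $\langle\mu,z\rangle=\|\mu\|_{-1/2}$. The flux of $x$ through $\Gamma_j$ is, up to sign, $d$ times the volume enclosed by $\Gamma_j$, so it is nonzero. Subtracting a multiple of $x$ on each $\Gamma_j$, we make the flux of $z$ through each $\Gamma_j$ vanish. This keeps $\|z\|_{1/2}\lesssim1$ and does not change $\langle\mu,z\rangle$.

Fix a Lipschitz domain $\Omega'$ with $\omega\Subset\Omega'\Subset\Omega$. Apply the first fact on each component of $\Omega'\setminus\Gamma$, with data $z$ on $\Gamma$ and $0$ on $\partial\Omega'$, and extend by zero. We obtain a divergence-free $v\in V$, supported in $\overline{\Omega'}$, with

$$
|v|_1\lesssim1,\qquad\langle\mu,v\rangle=\|\mu\|_{-1/2}.
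$$

Put $\rho=h_\Omega/h_\Gamma$ and $t=\rho^{1/2}h_\Gamma$. Let $w$ be the convolution of $v$ with a standard mollifier of radius $t$. For $\rho_0$ small we have $t<\operatorname{dist}(\Omega',\partial\Omega)$. Then $w\in[C_c^\infty(\Omega)]^d$ is divergence-free, and

$$
\|v-w\|_{0,\Omega}\lesssim t,\qquad|w|_1\lesssim1,\qquad\|w\|_{2,\Omega}\lesssim t^{-1}.
$$

The second fact, with $U=\omega$, gives $\|v-w\|_{0,\Gamma}\lesssim t^{1/2}$. By Lemma 1,

$$
|\langle\mu,v-w\rangle|\lesssim(t/h_\Gamma)^{1/2}\|\mu\|_{-1/2}=\rho^{1/4}\|\mu\|_{-1/2}.
$$

By (3), there is $\tilde w_h\in V_h$ with $|w-\tilde w_h|_1\lesssim h_\Omega/t=\rho^{1/2}$. By (2), there is $r_h\in V_h$ with $|r_h|_1\lesssim|w-\tilde w_h|_1$ and $(\nabla\cdot r_h,q)=(\nabla\cdot(w-\tilde w_h),q)$ for all $q\in Q_h$. Thus $w_h=\tilde w_h+r_h$ lies in $K_{0,h}$, with $|w-w_h|_1\lesssim\rho^{1/2}$ and $|w_h|_1\lesssim1$. Altogether,

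$$
\|\mu\|_{-1/2}=\langle\mu,v-w\rangle+\langle\mu,w-w_h\rangle+\langle\mu,w_h\rangle\le c\,(\rho^{1/4}+\rho^{1/2})\|\mu\|_{-1/2}+\langle\mu,w_h\rangle.
$$

For $\rho_0$ small enough, $\langle\mu,w_h\rangle\ge\frac12\|\mu\|_{-1/2}$, which proves (4). ∎

Combining Proposition 1 with Theorem 2 gives a bound that assumes no inf-sup condition on the interface.

**Corollary 1.** *Let $\mathsf Q=\mathsf M_p$ and $\mathsf W=\mathsf M_\lambda^2$. Assume (2), (3) and $h_\Omega/h_\Gamma\le\rho_0$, and let $\Gamma$ have $k$ connected components. Then (7) holds with a mesh-independent constant $c$. Apart from the zero eigenvalue due to constant pressures, at most $k$ eigenvalues of $\mathcal P^{-1}\mathcal A$ lie below that bound.*

**Remark 3 (Poisson problem).** In the proof of Proposition 1, omit the flux correction and $r_h$, and use any bounded extension of $z$ supported in $\overline{\Omega'}$. This proves (4) for all $\mu\in\Lambda_h$, with $V_h$ in place of $K_{0,h}$, for scalar or vector fields. Nothing more is needed in (8) when $q=0$. Hence, under (3) and a small mesh ratio, the bound for $\epsilon$ in Remark 2 holds without further hypotheses. For the Poisson fictitious domain problem, where $\mathsf D=\mathsf C$, it bounds every eigenvalue.

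### 4.2 An exceptional eigenvalue

The exception in Corollary 1 cannot be removed. Take $\Omega=(0,1)^2$ and $\omega=(\frac14,\frac12)^2$. Use Taylor–Hood elements on the uniform grid of squares of side $h_\Omega=2^{-i}$. Divide $\Gamma$, starting from a corner, into segments of length $h_\Gamma=2^rh_\Omega\le\frac18$. The integer $r\ge1$ is fixed but arbitrary, so the mesh ratio can be as small as desired.

**Proposition 2.** *For this discretization, with $\mathsf Q=\mathsf M_p$, $\mathsf W=\mathsf M_\lambda^2$ and any $\gamma,\delta>0$,*

$$
0<\lambda_2\lesssim\gamma h_\Gamma.
$$

*In particular, for fixed $\gamma$ the smallest positive eigenvalue $\theta=\lambda_2$ tends to zero as $i\to\infty$.*

*Proof.* We keep the notation from the proof of Theorem 2.

*Upper bound.* Let $q$ be the nodal interpolant of $\chi$. Let $\mu$ be the continuous piecewise linear field that vanishes at the four corners of $\Gamma$ and equals $\nu$ at the other nodes. These bounded functions differ from $\chi$ and $\nu$ only on one layer of cells and on eight segments, respectively. Hence $\|q-\chi\|_{0,\Omega}^2\lesssim h_\Omega$ and $\|\mu-\nu\|_{0,\Gamma}^2\lesssim h_\Gamma$. By (9),

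$$
\ell(v)=-(\nabla\cdot v,q-\chi)+\langle\mu-\nu,v\rangle,\qquad\text{so}\qquad\mathsf y^T\mathsf S\mathsf y\lesssim h_\Gamma.
$$

Subtracting the mean $\bar q$ from $q$ leaves $\ell$ unchanged and makes $\mathsf y$ $\mathsf N$-orthogonal to the constant pressure. Since $q=1$ on $\omega$ and $q=0$ for $x_1>\frac34$, we have $\mathsf y^T\mathsf N\mathsf y\ge\gamma^{-1}\|q-\bar q\|_{0,\Omega}^2\gtrsim\gamma^{-1}$. Therefore $\lambda_2\le\sigma_2\lesssim\gamma h_\Gamma$.

*Positivity.* Let $(q,\mu)$ be any pair with $\ell=0$ on $V_h$. We must show that $q$ is constant and $\mu=0$.

Let $a$ be either the center of a cell, or the midpoint of an edge not contained in $\Gamma\cup\partial\Omega$. In the first case let $\tau$ be either coordinate direction, and in the second the direction of the edge. The scalar $\mathcal Q_2$ nodal function $\phi_a$ vanishes on $\Gamma\cup\partial\Omega$, so

$$
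0=\ell(\phi_a\tau)=\int_\Omega\phi_a\,\partial_\tau q.
$$

On each cell the integrand has degree at most three in each variable. The tensor Simpson rule, whose points are the $\mathcal Q_2$ nodes, is therefore exact. Since $\partial_\tau q$ is single-valued at $a$, it gives $\partial_\tau q(a)=0$.

On a cell with center $(a_1,a_2)$, the two conditions at the center force $q=b_0+b_1(x_1-a_1)(x_2-a_2)$. Every cell has an edge not contained in $\Gamma\cup\partial\Omega$, and the condition on that edge forces $b_1=0$. Being continuous, $q$ is constant in $\Omega$.

It follows that $\langle\mu,v\rangle=0$ for all $v\in V_h$. Testing with the midpoint functions of the background edges contained in $\Gamma$ shows that $\mu$ vanishes at their midpoints. Each segment of $\Gamma_h$ contains at least two such points, and $\mu$ is affine on it. Hence $\mu=0$, so $\ker\mathsf S$ is one-dimensional and $\sigma_2>0$. ∎

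**Remark 4 (Non-matching meshes).** The alignment of $\Gamma$ with the grid is allowed in [3], but it is not essential. On each fixed mesh, the matrices depend continuously on translations of $\omega$. The conclusion therefore persists after a sufficiently small, mesh-dependent translation that destroys the alignment.

## 5 Conclusions

The eigenvalue bounds of [3] for the ideal preconditioner follow, under the inf-sup conditions used there, from the identity $\mathsf T=\mathsf S(\mathsf N+\mathsf S)^{-1}$ and the estimate (8). On a closed interface, the multiplier inf-sup condition is not uniform on the whole space. For a small mesh ratio it becomes uniform after one linear constraint is imposed on each component. The same proof then bounds all nonzero eigenvalues except at most one per component, and Proposition 2 shows that an exception can occur. We have not considered inexact solves, and our results do not conflict with the iteration counts reported in [3].

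## A Appendix: Mass matrix bound and inverse estimate

We prove Lemma 1. Each basis function satisfies $\|\psi_\alpha\|_{0,\Gamma}^2\lesssim h_\Gamma^{d-1}$, and each element lies in at most $d\,2^{d-1}$ of their supports. The Cauchy–Schwarz inequality gives the first estimate in (6):

$$
\mathsf y_\mu^T\mathsf M_\lambda^2\mathsf y_\mu=\sum_\alpha\langle\mu,\psi_\alpha\rangle^2\le\sum_\alpha\|\psi_\alpha\|_{0,\Gamma}^2\,\|\mu\|_{0,\operatorname{supp}\psi_\alpha}^2\lesssim h_\Gamma^{d-1}\|\mu\|_{0,\Gamma}^2.
$$

The second is a standard inverse estimate (cf. [9] and [3, Lemma 1]), for which we give the usual bubble function argument. Define $b$ on each element by $b(F_K(s))=\prod_i s_i(1-s_i)$, and let $z=b\mu$. Since $z$ vanishes on element boundaries, it belongs to $[H^1(\Gamma)]^d$. Equivalence of norms on the reference polynomial space gives

$$
\|\mu\|_{0,\Gamma}^2\lesssim\langle\mu,z\rangle,\qquad\|z\|_{0,\Gamma}+h_\Gamma\|z\|_{1,\Gamma}\lesssim\|\mu\|_{0,\Gamma}.
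$$

By the interpolation inequality $\|z\|_{1/2}^2\lesssim\|z\|_{0,\Gamma}\|z\|_{1,\Gamma}$ [15, Appendix B],

$$
\|\mu\|_{0,\Gamma}^2\lesssim\|\mu\|_{-1/2}\|z\|_{1/2}\lesssim h_\Gamma^{-1/2}\|\mu\|_{-1/2}\|\mu\|_{0,\Gamma}.
$$

Thus $h_\Gamma\|\mu\|_{0,\Gamma}^2\lesssim\|\mu\|_{-1/2}^2$. ∎
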